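# A SHORT PROOF OF THE FUZZY LAGRANGE MULTIPLIER RULE FOR CLOSED MULTIFUNCTIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Ng proved a fuzzy Lagrange multiplier rule for local Pareto solutions of problems given by closed multifunctions between Banach spaces, a closed constraint set, and closed convex cones, the ordering cone not being a subspace. We give a short proof of the full rule from Ekeland's principle and elementary convex analysis. With Fabian's fuzzy sum rule inserted at one step, the same argument gives the Fréchet version in Asplund spaces.

**Key words.** Lagrange multiplier, Pareto solution, coderivative, tangent cone, Ekeland's principle

**AMS subject classifications.** 49J52, 90C29

## 1. Introduction.

Let $X,Y_0,\dots,Y_m$ be real Banach spaces. We are given a closed set $\Omega\subset X$ and, for each $i$, a closed convex cone $C_i\subset Y_i$ and a multifunction $F_i:X\to2^{Y_i}$ with closed graph $\mathrm{Gr}(F_i)$. The cone $C_0$ is assumed not to be a linear subspace. These assumptions remain in force throughout. Our subject is the problem

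$$
\begin{aligned}
&C_0-\min F_0(x),\\
&F_i(x)\cap -C_i\ne\emptyset,\quad i=1,\dots,m,\\
&x\in\Omega.
\end{aligned}\tag{1.1}
$$

A point satisfying the constraints is called feasible. A pair $(\bar x,\bar y_0)$, with $\bar x$ feasible and $\bar y_0\in F_0(\bar x)$, is a *local Pareto solution* of (1.1) if, for some $\delta>0$,

$$
x\text{ feasible},\quad \|x-\bar x\|\le\delta,\quad y\in F_0(x)\cap(\bar y_0-C_0)
\quad\Longrightarrow\quad y-\bar y_0\in C_0. \tag{1.2}
$$

Extending their Fermat rule [15], Zheng and Ng [16, Theorem 3.1] showed that such a solution satisfies one of two approximate conditions, expressed through Clarke normal cones and coderivatives at nearby points. The first is a Lagrange condition with normalized multipliers and uniformly bounded terms. The second is a singular condition, in which the multipliers tend to zero. In Asplund spaces they obtained the same alternative with Fréchet normals [16, Theorem 3.2]. Their other multiplier rules are deduced from these two theorems.

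The proof in [16] has two stages. A separation lemma for finitely many closed sets is first derived from Ekeland's principle and a nonsmooth sum rule. It is then applied to $m+2$ subsets of $X\times Y_0\times\dots\times Y_m$, and the multipliers are extracted from the resulting $(m+2)^2$ dual components. The separation lemma has since been refined in [12, 17, 2, 5], and such refinements are the basis of the later optimality conditions in [17, 6, 7]. They too rest on Ekeland's principle and nonsmooth sum rules.

In this paper we prove both theorems, with unchanged hypotheses and conclusions, by a shorter route. We put all the nonconvex data into the single set

$$
A=\Omega\times\mathrm{Gr}(F_0)\times\dots\times\mathrm{Gr}(F_m).
$$

All relations between the variables, including the requirement that the copies of $x$ agree, go into a single convex cone $K$. We then apply Ekeland's principle on $A$ to the distance from a translate of $-K$. The components of a normal to $A$ are the required normal and coderivative elements, and membership in the dual cone of $K$ is the Lagrange equation together with the sign conditions. Thus no separation theorem for several sets is needed. Since the distance function is convex, the Banach space theorem needs no nonconvex subdifferential calculus either. For the Asplund space theorem we use Fabian's sum rule, as does [16].

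The simplification lies in this arrangement; the individual devices are known. The shift of $\bar y_0$ along a vector of $C_0\setminus(-C_0)$, the choice of constants in Ekeland's principle, and the final division into two cases are taken from [16]. Applying Ekeland's principle to a residual that cannot vanish goes back to Clarke [3] and to the extremal principle of Kruger and Mordukhovich [11]. Replacing several sets by their product and a diagonal is familiar from Pierra [14], and replacing a set by a convex cone of tangents is familiar from Dubovitskii and Milyutin [8]. Lemma 2.1 below, which we prove directly, is a simple instance of nonconvex separation in the sense of [1, 16, 17], and no novelty is claimed for its statement.

## 2. Preliminaries.

In this section $Z$ is a Banach space with closed unit ball $B_Z$, and $A$ is a closed subset of $Z$. The dual cone of a convex cone $K\subset Z$ is
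$$K^+:=\{z^*\in Z^*:\langle z^*,k\rangle\ge0\ \ \forall k\in K\}.$$
The symbol $\partial$ always means the subdifferential of convex analysis.

The Clarke tangent cone $T_c(A,a)$ at $a\in A$ consists of the vectors $h$ with the following property: whenever $a_n\to a$ in $A$ and $t_n\downarrow0$, there are $h_n\to h$ with $a_n+t_nh_n\in A$. It is a closed convex cone (see [4, section 2.4], also for the equivalent definitions). The Clarke and Fréchet normal cones are

$$
\begin{aligned}
N_c(A,a)&:=\{z^*\in Z^*:\langle z^*,h\rangle\le0\ \ \forall h\in T_c(A,a)\},\\
\hat N(A,a)&:=\{z^*\in Z^*:\langle z^*,z-a\rangle\le o(\|z-a\|)\text{ as }z\to a\text{ in }A\}.
\end{aligned}
$$

For either cone, *each component of a normal to a finite product of sets is normal to the corresponding factor*. For $\hat N$, vary one component at a time. For $N_c$, note that a tangent to one factor, completed by zeros, is tangent to the product.

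For a multifunction $F$ with closed graph and $y\in F(x)$, the Clarke coderivative is given by

$$
x^*\in D_c^*F(x,y)(y^*)\iff(x^*,-y^*)\in N_c(\mathrm{Gr}(F),(x,y)).
$$

The Fréchet coderivative $\hat D^*F(x,y)$ is defined likewise from $\hat N$. The image of a set under a coderivative is the union of the images of its points.

We quote three classical results. The third is used only for Asplund spaces, that is, Banach spaces whose separable subspaces all have separable duals.

PROPOSITION 2.1 (Ekeland [9]). *Suppose that $f:Z\to[0,\infty)$ is continuous, $a\in A$, $\eta>0$, and $f(a)\le\eta^2$. Then some $v\in A\cap(a+\eta B_Z)$ minimizes $f+\eta\|\cdot-v\|$ over $A$.*

PROPOSITION 2.2 (convex sum rule; see [13, Theorem 3.16]). *If $f:Z\to\mathbb R$ is convex and continuous and $\varphi:Z\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, then $\partial(f+\varphi)(z)=\partial f(z)+\partial\varphi(z)$ wherever $\varphi(z)$ is finite.*

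PROPOSITION 2.3 (Fabian [10]). *Suppose that $Z$ is an Asplund space and that $v\in A$ minimizes a convex Lipschitz function $g:Z\to\mathbb R$ over $A$. Then, given $\sigma>0$, one can find $u\in v+\sigma B_Z$ and $z\in A\cap(v+\sigma B_Z)$ with*
$$0\in\partial g(u)+\hat N(A,z)+\sigma B_{Z^*}.$$

LEMMA 2.1. *Let $K\subset Z$ be a closed convex cone, and let $a\in A$, $b\in Z$, and $\eta>0$ satisfy*

$$
\|a-b\|\le\eta^2\quad\text{and}\quad A\cap(a+2\eta B_Z)\cap(b-K)=\emptyset. \tag{2.1}
$$

*Then there are $z\in A\cap(a+2\eta B_Z)$, $z^*\in N_c(A,z)$, and $k^*\in K^+$ with*

$$
\|k^*\|=1\quad\text{and}\quad\|z^*+k^*\|\le2\eta.
$$

*If $Z$ is an Asplund space, the same holds with $\hat N$ in place of $N_c$.*

*Proof.* The distance function $f:=d(\cdot,b-K)$ is convex and $1$-Lipschitz. We first check that

$$
f(u)>0,\quad k^*\in\partial f(u)\quad\Longrightarrow\quad k^*\in K^+,\quad\|k^*\|=1. \tag{2.2}
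$$

As $f$ vanishes on $b-K$, the subgradient inequality gives

$$
f(u)\le\langle k^*,u-b+k\rangle\le\|k^*\|\,\|u-(b-k)\|\qquad\forall k\in K.
$$

So $k^*$ is bounded below on the cone $K$, and hence $k^*\in K^+$. Taking the infimum over $k$ gives $\|k^*\|\ge1$, and the Lipschitz property gives $\|k^*\|\le1$. This proves (2.2).

Since $f(a)\le\|a-b\|\le\eta^2$, Proposition 2.1 provides $v\in A\cap(a+\eta B_Z)$ which minimizes the convex function $g:=f+\eta\|\cdot-v\|$ over $A$. By (2.1) and the closedness of $K$, we have $f(v)>0$.

Given $h\in T_c(A,v)$, choose $h_n\to h$ with $v+h_n/n\in A$. By convexity,

$$
g(v+h_n)-g(v)\ge n\big(g(v+h_n/n)-g(v)\big)\ge0,
$$

and so $g(v+h)\ge g(v)$. Thus $v$ minimizes $g$ over the closed convex set $v+T_c(A,v)$. The indicator function of this set has subdifferential $N_c(A,v)$ at $v$, so Proposition 2.2 yields

$$
0\in\partial f(v)+\eta B_{Z^*}+N_c(A,v).
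$$

By (2.2), the first assertion holds with $z=v$.

If $Z$ is an Asplund space, apply instead Proposition 2.3 to $g$, with $0<\sigma<\min\{\eta,f(v)\}$. The resulting points satisfy $f(u)\ge f(v)-\sigma>0$ and $\|z-a\|\le2\eta$. By Proposition 2.2,
$$0\in\partial f(u)+2\eta B_{Z^*}+\hat N(A,z),$$
and (2.2) again gives the conclusion. ∎

## 3. Fuzzy Lagrange multiplier rules.

Unless a range is indicated, the index $i$ runs over $0,1,\dots,m$. The following is [16, Theorem 3.1].

THEOREM 3.1. *Under the assumptions of section 1, suppose that $(\bar x,\bar y_0)$ is a local Pareto solution of* (1.1)*, and fix $\bar y_i\in F_i(\bar x)\cap-C_i$ for $1\le i\le m$. Then at least one of the following is true.*

(i) *There is $M>0$ such that, for every $\varepsilon>0$, one can find points*

$$
w\in\Omega\cap(\bar x+\varepsilon B_X),\qquad x_i\in\bar x+\varepsilon B_X,\qquad y_i\in F_i(x_i)\cap(\bar y_i+\varepsilon B_{Y_i}) \tag{3.1}
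$$

*and multipliers $c_i^*\in C_i^+$ with $\sum_i\|c_i^*\|=1$ and*

$$
0\in\sum_i\Big[D_c^*F_i(x_i,y_i)(c_i^*+\varepsilon B_{Y_i^*})\cap MB_{X^*}\Big]+\Big[N_c(\Omega,w)\cap MB_{X^*}\Big]+\varepsilon B_{X^*}.
$$

(ii) *For every $\varepsilon>0$, one can find points as in* (3.1) *and functionals $x_i^*\in D_c^*F_i(x_i,y_i)(\varepsilon B_{Y_i^*})$ and $w^*\in N_c(\Omega,w)+\varepsilon B_{X^*}$ with*

$$
w^*+\sum_ix_i^*=0\quad\text{and}\quad\|w^*\|+\sum_i\|x_i^*\|=1.
$$

*Proof.* Give $Z:=X\times\prod_i(X\times Y_i)$ the maximum norm, so that $Z^*$ carries the sum norm. Define a closed set and a closed convex cone in $Z$ by

$$
A:=\Omega\times\prod_i\mathrm{Gr}(F_i),\qquad K:=\{(u,(u,c_i)_i):u\in X,\ c_i\in C_i\},
$$

and put $a:=(\bar x,(\bar x,\bar y_i)_i)\in A$. As $C_0$ is not a subspace, it contains a unit vector $c$ with $-c\notin C_0$. Let $e\in Z$ have $Y_0$-component $c$ and all other components zero. With $\delta$ as in (1.2), we have

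$$
A\cap(a+\delta B_Z)\cap(a-te-K)=\emptyset\qquad\forall t>0. \tag{3.2}
$$

Indeed, suppose that $(w,(x_i,y_i)_i)$ lies in this intersection. Then every $x_i$ equals $w$, and $y_i\in\bar y_i-C_i\subset-C_i$ for $i\ge1$, so $w$ is feasible. Moreover, $y_0=\bar y_0-tc-c_0\in F_0(w)$ for some $c_0\in C_0$. By (1.2), $-tc-c_0\in C_0$. Adding $c_0$ gives $-tc\in C_0$, contrary to the choice of $c$.

For $0<\eta\le\delta/2$, (3.2) allows us to apply Lemma 2.1 with $b=a-\eta^2e$. Write the resulting elements, which depend on $\eta$, as

$$
z=(w,(x_i,y_i)_i),\qquad z^*=(w^*,(x_i^*,-y_i^*)_i),\qquad k^*=(u^*,(u_i^*,c_i^*)_i).
$$

Then (3.1) holds whenever $2\eta\le\varepsilon$. Since $z^*$ is normal to the product $A$,

$$
w^*\in N_c(\Omega,w)\quad\text{and}\quad x_i^*\in D_c^*F_i(x_i,y_i)(y_i^*). \tag{3.3}
$$

The condition $k^*\in K^+$ means that $u^*+\sum_iu_i^*=0$ and $c_i^*\in C_i^+$. Put $\gamma:=\sum_i\|c_i^*\|\in[0,1]$. From $\|z^*+k^*\|\le2\eta$, $\|k^*\|=1$, and the triangle inequality, we obtain

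$$
\Big\|w^*+\sum_ix_i^*\Big\|\le2\eta,\qquad\|y_i^*-c_i^*\|\le2\eta, \tag{3.4}
$$

$$
\Big|\,\|w^*\|+\sum_i\|x_i^*\|+\gamma-1\Big|\le2\eta. \tag{3.5}
$$

It remains to normalize. Let $\eta\to0$ along a sequence on which $\gamma$ converges, say to $\bar\gamma$.

Suppose that $\bar\gamma>0$, and divide $w^*,x_i^*,y_i^*,c_i^*$ by $\gamma$. This preserves (3.3), and the norms of the new multipliers sum to $1$. The bounds in (3.4) become $2\eta/\gamma$, which tends to $0$. By (3.5), the norms of $w^*/\gamma$ and $x_i^*/\gamma$ are at most $(1+2\eta)/\gamma$, and hence eventually at most $M:=2/\bar\gamma$. So (i) holds.

Suppose that $\bar\gamma=0$, and put $\tilde w^*:=-\sum_ix_i^*$ and $\rho:=\|\tilde w^*\|+\sum_i\|x_i^*\|$. By (3.4), $\|\tilde w^*-w^*\|\to0$ and $\|y_i^*\|\to0$. By (3.5), $\rho\to1$. The functionals $\tilde w^*/\rho$ and $x_i^*/\rho$ sum to zero, and their norms sum to $1$. By (3.3), for any given $\varepsilon>0$ they eventually satisfy the inclusions in (ii). So (ii) holds. ∎

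The Asplund space version [16, Theorem 3.2] follows in the same way.

THEOREM 3.2. *In addition to the hypotheses of Theorem* 3.1*, assume that $X,Y_0,\dots,Y_m$ are Asplund spaces. Then its conclusion holds with $\hat N$ and $\hat D^*$ in place of $N_c$ and $D_c^*$.*

*Proof.* The finite product $Z$ is an Asplund space, so Lemma 2.1 gives $z^*\in\hat N(A,z)$ in the preceding proof. Hence (3.3) holds with $\hat N$ and $\hat D^*$. After (3.3), the only property of normals that is used is their invariance under multiplication by positive numbers. ∎

*Remark.* The proof of Theorem 3.1 uses very little about Clarke's construction. To each point $p$ of each of the sets $P=\Omega,\mathrm{Gr}(F_0),\dots,\mathrm{Gr}(F_m)$, assign any closed convex cone $T(P,p)$ whose elements $h$ satisfy $d(p+th,P)=o(t)$ as $t\downarrow0$. Theorem 3.1 remains true for the normal cones $-T(P,p)^+$ and the corresponding coderivatives. To see this, replace $T_c(A,v)$ in the proof of Lemma 2.1 by the product of the cones assigned to the components of $v$. This product is a closed convex cone, each of its elements $h$ admits $h_n\to h$ with $v+h_n/n\in A$, and its dual cone is the product of the dual cones.
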